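# Fast Approximate Multipoint Evaluation of Integer Polynomials with Pointwise Cost Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kobel and Sagraloff showed that a polynomial $F$ of degree $n$ with $\|F\|_1\le 2^\tau$ can be evaluated at $n$ complex points of modulus at most $2^\Gamma$, $\Gamma\ge1$, with absolute error $2^{-L}$ in $\tilde O(n(L+\tau+n\Gamma))$ bit operations. Moroz removed the last term for points in the unit disk. For polynomials with Gaussian integer coefficients and arbitrary complex points $x_j$, we prove the bound $\tilde O(n(L+\tau+\Gamma_1+\dots+\Gamma_n))$, where the $\Gamma_j$ are non-negative integers with $|x_j|\le2^{\Gamma_j}$. Up to logarithmic factors, this is the worst-case size of the output. It saves a factor of up to $n$.

The main ingredient is an algorithm for such polynomials that allows any number of points and a separate precision at each point. Its cost is $N^{1+o(1)}$, where $N$ is the worst-case size of input and output. The cost drops to $\tilde O(N)$ under an explicit condition, which holds for instance if the coefficients have polylogarithmic bit size and the points are bounded away from the unit circle. In that case, a polynomial of degree $n$ is evaluated at a point of bounded modulus to $n$ bits with $\tilde O(n)$ bit operations.

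**Keywords**

multipoint evaluation, bit complexity, approximate arithmetic, non-integer bases, power series, root refinement

## 1. Introduction

Let $F$ be a polynomial of degree at most $n$ whose coefficients have absolute values summing to at most $2^\tau$. Let $x_1,\dots,x_n$ be complex numbers, of which an oracle supplies any desired approximation at the cost of reading it. The task is to compute every $F(x_j)$ with an absolute error of at most $2^{-L}$.

If $|x_j|\le2^\Gamma$ with $\Gamma\ge1$, Horner's rule takes
$$\tilde O(n(L+\tau+n\Gamma))\tag{1}$$
bit operations for one point, where $\tilde O$ suppresses polylogarithmic factors. Kobel and Sagraloff [10, Theorem 9] proved that (1) suffices for all $n$ points; related estimates are due to Kirrinnis [9] and van der Hoeven [4]. Moroz [11] achieved $\tilde O(n(L+\tau))$ in the unit disk. Imbach and Moroz [6] extended his method to floating-point data, with errors measured relative to $\sum_k|F_k||x|^k$. Ghosh et al. [3] gave an almost linear algorithm in several variables.

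All these bounds multiply the number of coefficients by the largest number of significant bits required at any point. Suppose that $F$ has coefficients $\pm1$, that $L=1$, and that one point has modulus $2$ while the others lie in the unit disk. Then $\tilde O(n)$ bits have to be read and written, but the bounds above are quadratic. Rectangular splitting [13] uses about $\sqrt n$ multiplications at full precision, so it stays above $n^{3/2}$.

We remove this loss for $F\in\mathbb Z[\mathrm i][X]$, and hence, by scaling, for fixed-point coefficients. If $|x_j|\le2^{\Gamma_j}$ with integers $\Gamma_j\ge0$, we obtain the bound
$$\tilde O\bigl(n(L+\tau+\Gamma_1+\dots+\Gamma_n)\bigr)\tag{2}$$
without any further condition on the points (Theorem 11). Some assumption on the coefficients is necessary. If they are given by an oracle and $|x_1|=2^\Gamma$, then $F_k$ must be read to about $L+k\Gamma$ bits, which already costs $\Omega(n^2\Gamma)$.

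The closest result that we know is due to Feng and Nir [1, Lemma 3.5], who prove a bound of the form (2), with all $\Gamma_j\ge1$, for exact evaluation at *integer* points. Such a point has only $O(\Gamma_j)$ bits. In our setting, about $n\Gamma_j$ bits of $x_j$ influence the answer, and exact evaluation at so long a number is too expensive.

We derive (2) from Moroz's theorem and a new bound for $m$ points with individual precisions $L_j$ (Theorem 10). Put
$$N=n\tau+\sum_{j=1}^m\bigl(L_j+\tau+n\log\max(1,|x_j|)\bigr).$$
For $F\in\mathbb Z[\mathrm i][X]$, the cost is always $N^{1+o(1)}$. If the points are bounded away from the unit circle, it is $\tilde O(N)$ whenever $\tau$ is polylogarithmic, and also whenever there are at least $\tau$ points, all contributing equally to $N$. We do not obtain $\tilde O(N)$ for all inputs.

The main new step is a softly linear conversion between binary notation and a non-integer base $y$. Suppose that $|y|\approx t=2^{-h}$. For each power of two $d$, a number can be written as $\sum_{i}\sum_{j<d}c_{ij}t^{di}y^j$ with integer digits of $O(h)$ bits, by a greedy procedure as in Rényi's $\beta$-expansions [14]. Such an expansion of $y^{2d}$ serves as a rewriting rule. It converts expansions of order $2d$ into expansions of order $d$ with two polynomial multiplications. Only logarithmically many multiplications are needed to reach binary notation, so the digits stay short even though carries are never propagated. Conversely, the rule of order $d$ can be found by divide and conquer from the rules of smaller order.

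Several of the ideas have predecessors. Trading degree in one variable for sparser powers of another is the pattern of the power series composition algorithm of Kinoshita and Li [8]. Their relations come from the automorphism $t\mapsto-t$, which has no counterpart for numbers. Reduction along a chain of relations of decreasing degrees is the reshaping technique of Neiger, Rosenkilde and Solomatov [12], where finding the relations is a separate precomputation. As in [10], it matters that the precision demand grows additively from level to level. To handle the terms of $F$ between consecutive powers of $y$, we use the multimodular method of Kedlaya and Umans [7], which was applied to numerical evaluation in [3]. This method is the only source of the subpolynomial overhead, whose shape is familiar from [5].

Section 3 applies the results to the summation of power series and to the refinement of real roots.

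## 2. Approximate Multipoint Evaluation of Integer Polynomials

All algorithms are deterministic and run on a random access machine with logarithmic cost. Logarithms are binary, and $\|\cdot\|_1$ is the sum of the absolute values of the coefficients. We freely use softly linear algorithms for multiplying integer polynomials in up to three variables, for Chinese remaindering, and for univariate evaluation and interpolation over prime fields [2]. We also need the following results, in which the complex input data are given by oracles.

**Theorem 1 (Known bounds).**

*(a) [10, Theorem 3 and Corollary 8] The following can be computed with error $2^{-b}$ in $\tilde O(\mu(b+\mu))$ bit operations: the product of two polynomials of degree at most $\mu$ and norm at most $2^b$, and the remainder of a polynomial of degree at most $2\mu$ and norm at most $2^b$ modulo a monic polynomial of degree $\mu$ with roots in the closed unit disk.*

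*(b) [10, Theorem 9] A polynomial of degree at most $n$ and norm at most $2^\tau$ can be evaluated with error $2^{-L}$ at $n$ points of modulus at most $2^\Gamma$, where $\tau,\Gamma\ge1$, within the bound (1).*

*(c) [11, Theorem 2] If these points lie in the closed unit disk, then $\tilde O(n(L+\tau))$ bit operations suffice.*

In Sections 2.1 to 2.4, all degrees, lengths and precisions are bounded by a fixed power of a parameter $N\ge2$. We put $\lambda=\lceil\log N\rceil+1$, and $\tilde O$ hides a fixed power of $\lambda$.

### 2.1. Expansions Modulo the Node Polynomial

We treat several points at once by working in a quotient algebra. Let $P\in\mathbb R[X]$ be monic of degree $\mu\ge2$. Its roots $\xi_1,\dots,\xi_\mu$ need not be distinct, lie in the closed unit disk, and are available to any precision. Let $\mathcal A=\mathbb R[X]/(P)$, and let $u$ be the class of $X$.

We store $z\in\mathcal A$ as its representative of degree less than $\mu$, and write $|z|$ for the 1-norm of that representative. The operator norm of multiplication by $z$ is
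$$\|z\|=\max_{0\le i<\mu}|zu^i|.$$
It is submultiplicative, and $|z|\le\|z\|$.

**Lemma 2.** *Suppose that $\rho_0\le|\xi_k|\le\rho_1\le1$ for all $k$, and let $j\ge1$. Then*
$$\|u^j\|\le(2j+2\mu)^\mu\rho_1^{\max(0,j-\mu)},\qquad \|u^{-j}\|\le(2j+2\mu)^\mu\rho_0^{-j-\mu},$$
*where the second inequality assumes $\rho_0>0$.*

*Proof.* By Newton's interpolation formula, the representative of $f(u)$ is
$$\sum_{k<\mu}f[\xi_1,\dots,\xi_{k+1}]\,(X-\xi_1)\cdots(X-\xi_k),$$
and the $k$-th product has 1-norm at most $2^k$. Let $H_i$ be the complete homogeneous symmetric polynomial of degree $i$, with $H_i=0$ for $i<0$. The divided differences of $X^j$ and $X^{-j}$ are
$$H_{j-k}(\xi_1,\dots,\xi_{k+1})\quad\text{and}\quad(-1)^k\frac{H_{j-1}(\xi_1^{-1},\dots,\xi_{k+1}^{-1})}{\xi_1\cdots\xi_{k+1}}.$$
They have $\binom jk\le j^k$ and $\binom{j-1+k}k\le j^k$ terms, respectively. Hence $|u^j|\le(2j+1)^\mu\rho_1^{\max(0,j-\mu)}$ and $|u^{-j}|\le(2j+1)^\mu\rho_0^{-j-\mu}$. Now take the maximum of $|u^{i\pm j}|$ over $0\le i<\mu$, using $|u^k|=1$ for $0\le k<\mu$. □

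In particular, $\|u^j\|\le(4\mu)^\mu$ for $0\le j\le\mu$, and so $\|z\|\le(4\mu)^\mu|z|$.

Let $b\ge\mu\log(4\mu)$. By Theorem 1(a), two elements of $\mathcal A$ with dyadic coefficients of $O(b)$ bits can be multiplied with error $2^{-b}$ in $\tilde O(\mu b)$ bit operations. This includes approximating $P$ by a product tree, all of whose nodes have 1-norm at most $2^\mu$. Errors in the operands are controlled by submultiplicativity.

**Definition 3 (Radix).** A *radix* consists of an integer $h\ge2\mu\log(4\mu)$ and a unit $y\in\mathcal A$ with
$$\|y\|\le2^{-h},\qquad\|y^{-1}\|\le2^{25h},$$
such that $y$ and $y^{-1}$ can be approximated with error $2^{-b}$ in $\tilde O(\mu b)$ bit operations for $b\ge h$.

Fix a radix and put $t=2^{-h}$. Note that $h\ge12$, $\mu\le2^{h/2}$ and $\|z\|\le2^{h/2}|z|$.

The letters $d,d',D$ denote powers of two that are at least $1$. For $A\in\mathbb Z[X,Y,T]$, put
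$$[A]_d=A(u,y,t^d)\in\mathcal A.$$
We say that $A$ has *weight* $\omega\in\mathbb N_{\ge1}$ if $\deg_XA\le\omega\mu$ and $\|A\|_1\le2^{\omega h}$. In that case,
$$\|[A]_d\|\le2^{2\omega h}.\tag{3}$$
For given $d$, let $W_k=Y^{k\bmod d}\,T^{\lfloor k/d\rfloor}$ and $w_k=[W_k]_d$. Then $\|w_k\|\le t^k$.

**Definition 4 (Expansions and rules).** A *$d$-expansion of length $\ell\le2^h$* is a polynomial $A=\sum_{k<\ell}c_kW_k$ whose *digits* $c_k\in\mathbb Z[X]$ satisfy $\deg c_k<\mu$ and $\|c_k\|_1\le2^{27h}$. It is an expansion *of $z$* if $\|z-[A]_d\|\le t^{\ell-27}$. A *rule of order $d$* is a $d$-expansion of $y^{2d}$.

Every $d$-expansion has weight $28$ and degree less than $d$ in $Y$. If $A'$ consists of the first $k\le\ell$ terms of an expansion of $z$, then
$$\|z-[A']_d\|\le t^{\ell-27}+\sum_{i\ge k}t^{i-27.5}\le t^{k-28}.\tag{4}$$
Thus one long rule serves for all lower precisions.

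### 2.2. Fast Evaluation of Expansions

**Lemma 5.** *Let $A\in\mathbb Z[X,Y,T]$ have weight $\omega$, with $\deg_YA<2d$ and $\deg_TA<e$, and let $q\in\mathbb N_{\ge1}$. Suppose that rules of all orders less than $d$ are stored, each of length at least*
$$k=q+2\omega+120\log(2d).$$
*Then an element $a$ with $\|a-[A]_d\|\le t^q$ can be computed in $\tilde O(\omega^2\mu h(q+\omega+de))$ bit operations.*

*Proof.* We perform one round for each $d'=d/2,d/4,\dots,1$. At the start of the round, $\deg_YA<4d'$, and the value of interest is $[A]_{2d'}$. First substitute $T^2$ for $T$, so that this value becomes $[A]_{d'}$. Let $R$ consist of the first $k$ terms of the rule of order $d'$. Apply the following replacement twice, in exact arithmetic:
$$A=A_0+Y^{2d'}A_1\ \longmapsto\ A_0+RA_1,\qquad\text{where }\deg_YA_0<2d'.$$
Since $\deg_YR<d'$, the degree in $Y$ falls below $3d'$ and then below $2d'$. This is what the next round requires.

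*Error.* We have $\|A_0+RA_1\|_1\le\|A\|_1\max(1,\|R\|_1)$, so a replacement raises the weight by at most $28$. Hence all intermediate polynomials have weight $\omega'=\omega+56\log d$. A replacement changes the value by $[A_1]_{d'}([R]_{d'}-y^{2d'})$. By (3) and (4), this has norm at most
$$t^{k-28-2\omega'}=t^{q+92+8\log d}.$$
The $2\log d$ changes therefore sum to at most $t^{q+1}$.

*Cost of the rounds.* The product of the current order and $\deg_TA$ is initially less than $de$. The substitution leaves it unchanged, and a replacement raises it by less than $k$. In round $d'$, a dense representation of $A$ therefore has $O(de+k\log d)$ monomials in $Y$ and $T$. Each carries at most $\omega'\mu+1$ integers of $O(\omega'h)$ bits. Fast multiplication gives the stated cost.

*Last step.* At the end, $\deg_YA<2$ and we need $[A]_1$. Substituting $T=t$ by shifts and balanced additions takes softly linear time in the size of $A$. It yields $B_0(X)+YB_1(X)$, where $B_0$ and $B_1$ have dyadic coefficients and degree at most $\omega'\mu$. We compute $B_0(u)+yB_1(u)$ by Horner's rule in $u^\mu$. This takes $O(\omega')$ operations in $\mathcal A$. Since $\|u^\mu\|\le2^h$, a working precision of $O((q+\omega')h)$ bits keeps the additional error below $t^{q+1}$. □

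### 2.3. Fast Computation of Expansions

We now invert the evaluation map. Fix $d$, and call a length $\ell\le 2^h$ *admissible* if it is a power of two less than $d$ or a positive multiple of $d$. In the first case, $w_\ell=y^\ell$ and we put $\ell^*=25\ell$. In the second, $w_\ell=t^\ell$ and we put $\ell^*=\ell$. In both cases, $\|w_\ell^{-1}\|\le t^{-\ell^*}$.

**Algorithm 6 (Expand).** The input is an admissible $\ell$ and an element $z$ with $|z|\le2^{27h}$ and dyadic coefficients of $O(h\ell)$ bits.

1. If $\ell=1$, truncate the coefficients of $z$ toward zero to integers, and return the resulting digit.
2. Otherwise, put $\ell_0=\ell/2$ if $\ell\le d$, and $\ell_0=d\lceil\ell/(2d)\rceil$ if $\ell>d$. Put $\ell_1=\ell-\ell_0$.
3. Obtain $z_0$ by truncating the coefficients of $z$ toward zero to $(\ell_0^*+1)h$ fractional bits. Compute $A_0=\operatorname{Expand}(z_0,\ell_0)$.
4. Let $\zeta=(z-[A_0]_d)\,w_{\ell_0}^{-1}$. Using Lemma 5, compute $z_1$ with dyadic coefficients of $O(h\ell_1)$ bits such that $\|z_1-\zeta\|\le t^{\ell_1^*}$.
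5. Compute $A_1=\operatorname{Expand}(z_1,\ell_1)$, and return $A_0+W_{\ell_0}A_1$.

**Lemma 7.** *Let $\ell$ be a positive multiple of $d$ with $\ell+256d\le2^h$. Suppose that rules of all orders less than $d$ are stored, each of length at least $\ell+256d$. If $\|z\|\le2^h$, then a $d$-expansion of $z$ of length $\ell$ can be computed in $\tilde O(\mu h\ell)$ bit operations from an approximation of $z$ with error at most $t^\ell$ in $\|\cdot\|$.*

*Proof.* We show by induction that every call $\operatorname{Expand}(z,\ell)$ returns a $d$-expansion $A$ of length $\ell$ with
$$\|(z-[A]_d)\,w_\ell^{-1}\|\le2^{26h}+\ell.\tag{5}$$

For $\ell=1$, the digit $c$ satisfies $\|c\|_1\le|z|$ and $\|z-c(u)\|\le2^{h/2}\mu\le2^h$. Together with $\|w_1^{-1}\|\le2^{25h}$, this gives (5).

Let $\ell>1$. The lengths $\ell_0$ and $\ell_1$ are admissible and at most $2\ell/3$. We have $|z_0|\le|z|$ and $\|z-z_0\|\le t^{\ell_0^*}$. The induction hypothesis gives $\|\zeta\|\le2^{26h}+\ell_0+1$. Hence $|z_1|\le2^{27h}$, and the second recursive call is legitimate. The output is a $d$-expansion because $W_{\ell_0}W_k=W_{\ell_0+k}$ for $k<\ell_1$. Moreover,
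$$(z-[A]_d)\,w_\ell^{-1}=\frac{w_{\ell_0}w_{\ell_1}}{w_\ell}\,\bigl((\zeta-z_1)+(z_1-[A_1]_d)\bigr)\,w_{\ell_1}^{-1}.$$
The first factor equals $(y/t)^d$ if $\ell=d$, and $1$ otherwise, so its norm is at most $1$. The rest has norm at most $1+2^{26h}+\ell_1$. This proves (5).

Applying the algorithm to the given approximation of $z$ leaves a total error of at most $(1+2^{26h}+\ell)t^\ell\le t^{\ell-27}$, as required.

It remains to analyze Step 4 in a call of length $\ell'=\ell_0+\ell_1\le\ell$. It suffices to know $[A_0]_d$ with error $t^q$, where $q=\ell_0^*+\ell_1^*+1$.

- If $\ell'>d$, then $q=\ell'+1$. We apply Lemma 5 with $e=\ell_0/d$.
- If $\ell'\le d$, then $q=25\ell'+1$. The polynomial $A_0$ does not involve $T$, so $[A_0]_d=[A_0]_{\ell_0}$. We apply Lemma 5 with $\ell_0$ in place of $d$ and with $e=1$.

In both cases $\omega=28$, and the rule length needed is at most
$$\ell+25d+57+120\log(2d)\le\ell+256d.$$
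The evaluation costs $\tilde O(\mu h\ell')$. The same bound covers computing $w_{\ell_0}^{-1}$ by repeated squaring and multiplying by it. The recursion has depth $O(\log\ell)$, and the lengths on each level sum to at most $\ell$. □

Lemma 7 needs the earlier rules to be longer only by the additive term $256d$. A constant factor in its place would accumulate to a power of $d$ in the next corollary.

**Corollary 8.** *Let $\ell$ be a positive multiple of $D$ with $\ell+512D\le2^h$. Rules of all orders less than $D$, each of length at least $\ell+256D$, can be computed in $\tilde O(\mu h\ell)$ bit operations.*

*Proof.* Put $\ell^{(d)}=\ell+512(D-d)$. This is a multiple of $d$ and is at most $513\ell$. For $d'<d\le D$, we have $\ell^{(d')}\ge\ell^{(d)}+256d$. For $d=1,2,4,\dots,D/2$ in turn, approximate $y^{2d}$ by repeated squaring and expand it to length $\ell^{(d)}$ by Lemma 7. The first step requires no rules. □

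### 2.4. Simultaneous Substitution of Expansions

Corollary 8 and Lemma 5 already evaluate a polynomial in $y$ whose coefficients are digits in softly linear time. We shall take $y=u^s$. If $s>\mu$, a block of $s$ consecutive coefficients of $F$ does not fit into one digit. The following lemma bridges this gap. It is an application of the method of [7] and is proved in Appendix A.1.

**Lemma 9.** *Let $\Phi\in\mathbb Z[X,Y,U_1,\dots,U_r]$ satisfy $\deg_X\Phi<\mu$, $\deg_Y\Phi<D$, $\deg_{U_i}\Phi<\kappa$ and $\|\Phi\|_1\le2^h$. Put $\Delta=r\kappa$. Suppose that we are given $g$ tuples $(G_1,\dots,G_r)$ of $D$-expansions of length $eD$. Each of the $g$ polynomials*
$$\Psi=\Phi(X,Y,G_1,\dots,G_r)\in\mathbb Z[X,Y,T]$$
*has weight $28\Delta$, with $\deg_Y\Psi<\Delta D$ and $\deg_T\Psi<\Delta e$. All of them can be computed exactly in*
$$(\Delta\lambda)^{O(1)}\,\mu Dh\,(ge+Q^r)$$
*bit operations, where $Q=O(\Delta\lambda)$. The implied constants do not depend on $r$.*

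### 2.5. Complexity Analysis

**Theorem 10.** *Let $n,\tau,m\in\mathbb N_{\ge1}$, and let $F\in\mathbb Z[\mathrm i][X]$ have degree at most $n$ and $\|F\|_1\le2^\tau$. For $j=1,\dots,m$, let a point $x_j\in\mathbb C$ and integers $L_j\ge0$ and $p_j\ge L_j+\tau+n\log\max(1,|x_j|)$ be given. Put*
$$N=n\tau+\sum_jp_j,\qquad\delta_j=\bigl|\log|x_j|\bigr|\in[0,\infty],\qquad\theta=2+\max_j\frac{\min(n,\tau/\delta_j)}{\min(\tau,N/p_j)}.$$
*Then all values $F(x_j)$ can be computed with respective errors at most $2^{-L_j}$ in*
$$\tilde O(N)\cdot2^{O(\sqrt{\log\theta\,\log\log N})}\tag{6}$$
*bit operations, using $p_j+O(\log 2n)$ fractional bits of $x_j$. In particular, the cost is $\tilde O(N\theta^\varepsilon)$ for every fixed $\varepsilon>0$. It is always $N^{1+o(1)}$, and it is $\tilde O(N)$ if $\theta\le(\log N)^{O(1)}$.*

*Proof.* **Step 1: Reduction to the unit disk.** By separating the real and imaginary parts of the coefficients, we may assume that $F\in\mathbb Z[X]$ and aim for errors $2^{-L_j-1}$.

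Choose a dyadic $x_j'$ with $|x_j-x_j'|\le2^{-p_j}/(64n)$. Between these two points, $|F'|\le2n2^\tau\max(1,|x_j|)^n$. Hence $|F(x_j)-F(x_j')|\le2^{-L_j-5}$.

If $|x_j'|\le1$, put $\xi_j=x_j'$. Otherwise, put $\xi_j=1/x_j'$, evaluate $X^nF(1/X)$ at $\xi_j$, and multiply the result by $(x_j')^n$, at an extra cost of $\tilde O(p_j)$. We treat the two kinds of points separately and write $F$ for the relevant polynomial.

Let $p$ be the least power of two with $p\ge p_j+5$, so that $\tau\le p\le12p_j$. It suffices to compute $F(\xi_j)$ with error $3\cdot2^{-p}$. The binary expansion of the Gaussian rational $\xi_j$ is computed once, to the highest precision used for it below. Shorter approximations are read off from it.

Put $\nu_j=-\log|\xi_j|$. If $\delta_j\ge1/n$, the choice of $x_j'$ and $p_j\ge\tau$ give $\nu_j\ge\frac12\min(\delta_j,\tau)$. If $\delta_j<1/n$, then $\min(n,\tau/\delta_j)=n$. In either case,
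$$\min(n,\tau/\nu_j)\le2+2\min(n,\tau/\delta_j).\tag{7}$$

**Step 2: Classes and groups.** For each point, we establish one of the following alternatives. Their ranges overlap, so a rough approximation suffices.

- $\nu_j\ge2p$. Then $|F(\xi_j)-F(0)|\le2^{-p}$, and we are done with this point.
- $\sigma\le\nu_j\le4\sigma$ for some $\sigma\in2^{\mathbb Z}\cap[1/n,2p]$.
- $\nu_j\le4/n$. In this case we put $\sigma=0$.

The pairs $(p,\sigma)$ divide the remaining points into $O(\lambda^2)$ classes, so it suffices to prove (6) for one class.

Put $n'=\min(n,2p/\sigma)$, with $n'=n$ if $\sigma=0$. Delete the terms of $F$ of degree above $n'$. This changes each value by at most $2^{\tau-2p}\le2^{-p}$.

Let $\mu=2\min(\tau,\lceil N/p\rceil)$. Split the class into $g$ groups of $\mu/2$ points, repeating a point to fill the last group. The class has at most $12N/p$ points, so
$$g\mu p=O(N).\tag{8}$$
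The points of a group and their complex conjugates are the roots of a polynomial $P$ as in Section 2.1. Each group has its own algebra $\mathcal A$, but the integer parameters chosen below are common to the class.

**Step 3: Choice of the radix.** Let $h_0=C\tau\lambda$, where $C$ is a large absolute integer constant. We have $\mu\le2\tau$. The numbers $\ell,D,\Delta$ defined below, and all $j\ge 1$ for which we bound $u^{\pm j}$, are at most a fixed power of $N$ that does not depend on $C$. We can therefore choose $C$ so that
$$2^{h_0}\ge\max\bigl(2^\tau,\ (4\mu)^{2\mu},\ (2j+2\mu)^\mu,\ \ell+512D,\ \Delta\bigr).\tag{9}$$

If $\sigma>0$, let $s_0$ be the least power of two with $s_0\ge2\mu$ and $\sigma s_0\ge4h_0$. Thus $s_0\le\max(4\mu,8h_0/\sigma)$.

*Case 1: $\sigma>0$ and $s_0\le n'$.* Put $s=s_0$, $h=\sigma s/4\ge h_0$ and $y=u^s$. Let $D$ be the least power of two with $sD>n'$. Lemma 2 and (9) give
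$$\|y\|\le2^{h-\sigma s/2}=2^{-h},\qquad\|y^{-1}\|\le2^{h+6\sigma s}=2^{25h}.$$
The element $u^{-1}$ is represented by $(P(0)-P(X))/(XP(0))$, and $|P(0)|\ge2^{-4\sigma\mu}\ge2^{-8h}$. All $u^{\pm j}$ with $j\le s$ have norm at most $2^{25h}$. Hence $y^{\pm1}$ can be obtained by $\log s$ squarings, each of which loses $O(h)$ bits. So $(h,y)$ is a radix.

From $sD\le2n'$, $\sigma n'\le2p$ and $h\le\max(\sigma\mu,2h_0)$, we get $hD\le p$ and $sDh\le4\mu p+4nh_0$.

*Case 2: otherwise.* Put $s=n'+1$, $h=h_0$, $y=2^{-h}$ and $D=1$. This is also a radix.

In both cases,
$$hD=O(\lambda p),\qquad sDh=O(\lambda N).\tag{10}$$

Put $\eta=\max(2,\lceil s/\mu\rceil)$, and consider any point $\xi_j$ of the class. We always have $s\le n+1$. If $\sigma>0$, then also $s\le s_0\le4\mu+32h_0/\nu_j$. If $\sigma=0$, then $\tau/\nu_j\ge n/4$. Thus $s=O(\mu+\lambda\min(n,\tau/\nu_j))$. Since $\mu\ge\frac16\min(\tau,N/p_j)$, inequality (7) yields
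$$\eta=O(\lambda\theta).\tag{11}$$

**Step 4: Evaluation.** Put
$$r=\Bigl\lceil\sqrt{\log\eta/\log\lambda}\,\Bigr\rceil,\qquad\kappa=\lceil\eta^{1/r}\rceil,\qquad\Delta=r\kappa,\qquad u_i=u^{\mu\kappa^{i-1}}\quad(1\le i\le r).$$
Here $\eta\le N$, $r\le\lambda$ and $\eta\le\kappa^r\le2^r\eta$. By Lemma 2 and (9), $\|u_i\|\le2^h$.

Write each exponent $k\le n'$ as
$$k=s\alpha+\mu\sum_{i=1}^r\beta_i\kappa^{i-1}+\gamma,\qquad 0\le\alpha<D,\quad0\le\beta_i<\kappa,\quad0\le\gamma<\mu,$$
by dividing first by $s$ and then by $\mu$. Replace $X^k$ in $F$ by $X^\gamma Y^\alpha\prod_iU_i^{\beta_i}$. This gives a polynomial $\Phi$ as in Lemma 9, the same for all groups, such that
$$F(u)=\Phi(u,y,u_1,\dots,u_r).$$
In Case 2, this holds because $\alpha$ is always $0$.

Let $q=\lceil p/h\rceil+2$, and let $\ell=eD$ be the least multiple of $D$ with $\ell\ge q+56\Delta$. By (10), $h\ell=O(\Delta\lambda p)$. We proceed as follows.

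1. For each group, compute the rules of Corollary 8. Then use Lemma 7 to compute $D$-expansions $G_i$ of the $u_i$ of length $\ell$.
2. Compute $\Psi=\Phi(X,Y,G_1,\dots,G_r)$ for all groups together by Lemma 9.
3. For each group, write $\Psi=\sum_{i<\Delta}Y^{iD}\Psi_i$ with $\deg_Y\Psi_i<D$. Evaluate each $[\Psi_i]_D$ with error $t^q$ by Lemma 5. The rules are long enough, because $q+56\Delta+120\log(2D)\le\ell+256D$. Horner's rule in $y^D$ then gives $a\in\mathcal A$ with $\|a-[\Psi]_D\|\le2\Delta t^q$.
4. Evaluate the representative of $a$ at the points of the group with error $2^{-p}$, by Theorem 1(b).

To bound the error, note that $\|u_i-[G_i]_D\|\le t^{\ell-27}$, and that both elements have norm at most $2^{2h}$. A monomial of $\Phi$ has fewer than $\Delta$ factors $U_i$. Exchanging them one at a time, and using $\|\Phi\|_1\le2^h$ and $\|u^\gamma y^\alpha\|\le2^h$, gives
$$\|F(u)-[\Psi]_D\|\le2^{2h}\cdot\Delta\,2^{2h\Delta}\,t^{\ell-27}\le t^{\ell-30-2\Delta}\le t^q.$$
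Hence $|a-F(u)|\le(2\Delta+1)t^q\le2^{-p}$. Since $\xi_j$ is a root of $P$ with $|\xi_j|\le1$, the representative of $a$ takes a value within $2^{-p}$ of $F(\xi_j)$ there. Including the truncation in Step 2 and the final evaluation, the total error is at most $3\cdot2^{-p}$.

**Step 5: Cost.** Put $E=\lambda\,2^{\sqrt{\log\eta\log\lambda}}$. The choice of $r$ gives $\eta^{1/r}\le E$ and $\lambda^r\le E$. Therefore $\Delta\le E^{O(1)}$, and the quantity $Q$ of Lemma 9 satisfies
$$Q^r\le\lambda^{O(r)}\eta\le E^{O(1)}\eta.$$

Items 1 and 3 cost $E^{O(1)}g\mu h\ell$, which is $E^{O(1)}N$ by (8). Item 2 costs $E^{O(1)}(g\mu h\ell+\mu\eta Dh)$, and by (8) and (10),
$$\mu\eta Dh\le(s+2\mu)Dh=O(\lambda N).$$
By (9), $|a|\le2^{2h}+1$, so item 4 costs $\tilde O(g\mu(p+h+\mu))=\tilde O(N)$.

Finally, (11) gives $E\le\lambda^{O(1)}2^{\sqrt{\log\theta\log\lambda}}$, which proves (6). The remaining assertions follow from the inequality of arithmetic and geometric means and from $\theta\le n+2$. □

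For $n$ points and a common precision, the overhead can be avoided altogether.

**Theorem 11.** *Let $F\in\mathbb Z[\mathrm i][X]$ have degree at most $n$ and $\|F\|_1\le2^\tau$, with $n,\tau\in\mathbb N_{\ge1}$. Let $x_1,\dots,x_n\in\mathbb C$ satisfy $|x_j|\le2^{\Gamma_j}$ for given integers $\Gamma_j\ge0$, and let $L\ge0$ be an integer. Then all $F(x_j)$ can be computed with error at most $2^{-L}$ in*
$$\tilde O\bigl(n(L+\tau+\Gamma_1+\dots+\Gamma_n)\bigr)$$
*bit operations.*

*Proof.* Put $K=L+\tau+\sum_j\Gamma_j+\lceil\log n\rceil$. From a rough approximation of $x_j$, we establish either that $\log|x_j|\le4K/n$, or that $\sigma\le\log|x_j|\le4\sigma$ for some $\sigma\in2^{\mathbb Z}\cap[K/n,K]$.

For the points of the first kind, choose a dyadic $\rho\in[2^{4K/n},2^{8K/n}]$ with $O(K)$ bits. The polynomial $F(\rho X)$ has norm at most $2^{9K}$, and the points $x_j/\rho$ lie in the unit disk. It suffices to know these data to $O(K)$ bits, which takes $\tilde O(nK)$ bit operations. Theorem 1(c) then gives the values within the same bound.

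There are $O(\log 2n)$ values of $\sigma$. Fix one, and put $b=\max(1,1/\sigma)$, an integer between $1$ and $n$. Every point of this class has $\Gamma_j\ge\max(1,\sigma)=b\sigma$, because $\Gamma_j$ is an integer. So the class has at most $K/(b\sigma)$ points. Write
$$F(X)=\sum_{k<b}X^kF^{[k]}(X^b),\qquad\deg F^{[k]}\le\lfloor n/b\rfloor.$$
The points $z_j=x_j^b$ satisfy $b\sigma\le\log|z_j|\le4b\sigma$. Since $|x_j|^k\le2^{4n\sigma}$ and $K\le n\sigma$, it suffices to compute each $F^{[k]}(z_j)$ to $O(n\sigma)$ fractional bits.

Apply Theorem 10 to $F^{[k]}$, with degree bound $\lfloor n/b\rfloor$, with $K$ in place of $\tau$, and with a common value $p_j=p=\Theta(n\sigma)$. Then
$$N=\Theta(nK/b),\qquad N/p=\Theta\bigl(K/(b\sigma)\bigr),\qquad K/\delta_j\le K/(b\sigma)\le K.$$
Hence $\theta=O(1)$, and the $b$ applications cost $\tilde O(nK)$ in total. Computing $z_j$ and combining the $b$ values takes $\tilde O(bp)$ bit operations per point, which again sums to $\tilde O(nK)$. □

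*Remark* 12. For $F=2^\tau X^n$ and $|x_j|=2^{\Gamma_j}$, the $j$-th output has about $L+\tau+n\Gamma_j$ bits. Theorem 11 is therefore optimal in the worst case, up to logarithmic factors.

If the coefficients are given by an oracle, round them to $L+n\max_j\Gamma_j+O(\log 2n)$ fractional bits and scale them to Gaussian integers. Theorem 11 then returns parts (b) and (c) of Theorem 1. It thus contains both earlier bounds, although it uses them as subroutines and does not reprove them.

## 3. Applications

### 3.1. Power Series with Small Coefficients

Binary splitting sums a series quickly when its coefficients satisfy a suitable recurrence. For integer coefficients of polynomial growth, no such structure is needed.

**Theorem 13.** *Fix $c\ge0$ and $0<\rho<1$. Let $f=\sum_ka_kX^k$ with $a_k\in\mathbb Z[\mathrm i]$ and $|a_k|\le(k+2)^c$, and let $|x|\le\rho$ and $L\ge2$. Given the first $O(L)$ coefficients, $f(x)$ can be computed with error $2^{-L}$ in $\tilde O(L)$ bit operations.*

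*Proof.* Truncating $f$ at a suitable degree $n=O(L)$ causes an error of at most $2^{-L-1}$. The truncated series has $\tau=O(\log L)$. In Theorem 10, we have $m=1$, $N=\tilde O(L)$ and $\theta\le2+\tau/\log(1/\rho)=O(\log L)$. □

This applies, for example, to $\sum_{k\text{ prime}}x^k$ and to $\sum_{k\ge1}x^k/(1-x^k)$, whose coefficients can be generated by a sieve in softly linear time.

### 3.2. Refinement of Selected Real Roots

By [10, Theorem 13], isolating intervals of width $2^{-L}$ for all real roots of a square-free integer polynomial can be computed in $\tilde O(n^3\tau+nL)$ bit operations. When only $k$ roots are wanted, Theorem 10 reduces the factor in front of $L$. We make no attempt to optimize the first term.

**Theorem 14.** *Fix $\varepsilon,\delta\in(0,1]$. Let $F\in\mathbb Z[X]$ be square-free of degree $n$ with $\|F\|_1\le2^\tau$, where $\tau\in\mathbb N_{\ge1}$. Any $k\ge1$ of its real roots can be approximated with error $2^{-L}$ in $\tilde O(n^3\tau+n^\varepsilon kL)$ bit operations. If each of these roots $\xi$ satisfies $|\log|\xi||\ge\delta$, then $\tilde O(n^3\tau+(k+\tau)L)$ bit operations also suffice.*

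*Proof.* Every root $\xi$ satisfies $|\xi|\le2^{\tau+1}$. There is an integer $B=O(n(\tau+\log n))$, which we take larger than a constant depending on $\delta$, such that $|F'(\xi)|\ge2^{-B}$ and $|F''|\le2^B$ within distance $1$ of $\xi$. The lower bound is Mahler's; see [11, Proposition 5].

Use [10, Theorem 13] to approximate the roots with error $2^{-8B}$, in $\tilde O(n^3\tau)$ bit operations. Suppose that the current error is at most $2^{-b}$ with $b\ge8B$. A Newton step, with $F$, $F'$ and the new iterate computed to $2b$ fractional bits, leaves an error of at most $2^{3B-2b}\le2^{-3b/2}$. Hence $O(\log L)$ simultaneous steps suffice.

Each step applies Theorem 10 to $F$ and $F'$, with $N=\tilde O(k(L+n\tau))$ and $\theta\le n+2$. This gives the first bound.

For the second, we may assume $\tau<n$, since otherwise it follows from [10]. Repeat points until there are $k+\tau+\lceil\log n\rceil$ of them, and use a common $p_j$. The iterates satisfy $\delta_j\ge\delta/2$, so $\theta=O(1)$. Each step then costs $\tilde O((k+\tau)(L+n\tau))$. □

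## References

1. Y. Feng and I. Nir. Finding integer roots of polynomials in nearly optimal time. arXiv:2611.04730, 2026.
2. J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*. 3rd edition, Cambridge University Press, 2013.
3. S. Ghosh, P. Harsha, S. Herdade, M. Kumar and R. Saptharishi. Fast numerical multivariate multipoint evaluation. arXiv:2304.01191, 2023.
4. J. van der Hoeven. Fast composition of numeric power series. Technical report, Université Paris-Sud, 2008.
5. J. van der Hoeven and G. Lecerf. Fast multivariate multi-point evaluation revisited. *J. Complexity* 56, 2020.
6. R. Imbach and G. Moroz. Fast evaluation and root finding for polynomials with floating-point coefficients. arXiv:2302.06244, 2023.
7. K. S. Kedlaya and C. Umans. Fast polynomial factorization and modular composition. *SIAM J. Comput.* 40(6):1767–1802, 2011.
8. Y. Kinoshita and B. Li. Power series composition in near-linear time. arXiv:2404.05177, 2024.
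9. P. Kirrinnis. Partial fraction decomposition in $\mathbb C(z)$ and simultaneous Newton iteration for factorization in $\mathbb C[z]$. *J. Complexity* 14, 1998.
10. A. Kobel and M. Sagraloff. Fast approximate polynomial multipoint evaluation and applications. arXiv:1304.8069, 2013.
11. G. Moroz. New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems. FOCS 2021; numbering as in arXiv:2106.02505.
12. V. Neiger, J. Rosenkilde and G. Solomatov. Generic bivariate multi-point evaluation, interpolation and modular composition with precomputation. arXiv:2003.12468, 2020.
13. M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.* 2, 1973.
14. A. Rényi. Representations for real numbers and their ergodic properties. *Acta Math. Acad. Sci. Hungar.* 8, 1957.

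## A. Appendix

### A.1. Proof of Lemma 9

The total degree of $\Phi$ in the $U_i$ is at most $\Delta-1$. Each $G_i$ has norm at most $2^{28h}$, and its degrees in $X,Y,T$ are less than $\mu,D,e$, respectively. Hence the degrees of $\Psi$ are less than $\Delta\mu,\Delta D,\Delta e$, and $\|\Psi\|_1\le2^{28\Delta h}$.

*Reduction to prime fields.* Find by a sieve the $28\Delta h+2$ smallest primes exceeding $\Delta\max(\mu,D,e)$. They have $O(\lambda)$ bits, and each $\Psi$ is determined by its residues modulo these primes. Reduce the coefficients of $\Phi$ and of all $G_i$ modulo all of them, at a cost of $\tilde O(\Delta h)$ per coefficient.

For each such prime $\pi$, consider the grid of integer triples
$$0\le\alpha<\Delta\mu,\qquad0\le\beta<\Delta D,\qquad0\le\gamma<\Delta e.$$
By fast evaluation in one variable at a time, compute all polynomials $\Phi(\alpha,\beta,U_1,\dots,U_r)$ and all values $G_i(\alpha,\beta,\gamma)$ over $\mathbb F_\pi$. Once the values of $\Psi$ on these grids are known, interpolation and Chinese remaindering recover $\Psi$. All these steps together cost
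$$(\Delta\lambda)^{O(1)}\mu Dh\,(\kappa^r+ge).$$

*Evaluation by tables.* There are $O(\Delta^3\mu Dh)$ triples $(\pi,\alpha,\beta)$. For each of them, it remains to evaluate the single polynomial
$$\varphi=\Phi(\alpha,\beta,U_1,\dots,U_r)$$
at $g\Delta e$ points of $\mathbb F_\pi^r$.

Following [7], lift the coefficients and coordinates to $\{0,\dots,\pi-1\}$. The lifted values are non-negative integers below $\kappa^r\pi^\Delta=2^{O(\Delta\lambda)}$. By Chebyshev's estimate, they are determined by their residues modulo the primes $\pi'\le Q$, for a suitable $Q=O(\Delta\lambda)$ with $Q\ge\kappa$.

For each $\pi'$, tabulate the lifted polynomial on all of $\mathbb F_{\pi'}^r$ by applying Horner's rule to one variable at a time. Every intermediate array has at most $Q^r$ entries, so this takes $O(r\kappa Q^r)$ field operations. Each required value is now obtained by one table lookup per prime $\pi'$, Chinese remaindering, and reduction modulo $\pi$.

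One triple $(\pi,\alpha,\beta)$ thus costs $(\Delta\lambda)^{O(1)}(Q^r+ge)$ bit operations. Summing over all triples proves the lemma. □
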